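# CONVERGENCE RATES IN POLYNOMIAL TIME FOR NONLINEAR ILL-POSED INTEGRAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask which rates of (modified) Tikhonov regularization can be realized in time polynomial in $1/\delta$. We treat Urysohn equations on $W_0^{1,q}[0,1]$, $1<q\le2$, with an efficiently computable operator, a Lipschitz continuous kernel derivative and a known norm bound for the solution. A variational source condition with index function $\varphi(t)=O(t\log^2(1/t))$ suffices to reach the Bregman rate $O(\varphi(\delta))$ in polynomial time, without smallness or tangential cone conditions. Under the randomized exponential time hypothesis the exponent 2 is sharp: for $q=2$ there is one explicit injective operator for which no polynomial time algorithm guarantees any Hölder rate when $\varphi(t)\sim t\log^\gamma(1/t)$, $\gamma>2$. Unless NP = RP, the same is true for $\varphi(t)=t^\kappa$, $0<\kappa<1$, and an operator with quadratic nonlinearity.

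**1. Introduction.** Let $F$ be a nonlinear operator between Banach spaces $X$ and $Y$. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Given a convex penalty $R$, Neubauer [18] proposed to minimize

$$\big|\,\|F(x)-y^\delta\|-\delta\,\big|^p+\beta R(x),\qquad \beta=O(\delta^p). \tag{1.2}$$

The error is measured by the Bregman distance $D_\xi(x,x^\dagger)=R(x)-R(x^\dagger)-\langle\xi,x-x^\dagger\rangle$, $\xi\in\partial R(x^\dagger)$. Rates follow from a variational source condition

$$\mu D_\xi(x,x^\dagger)\le R(x)-R(x^\dagger)+\varphi(\|F(x)-y\|), \tag{1.3}$$

see [4, 10]. Under mild assumptions some condition of this type always holds [8]. Assumption (A10) of [18] is a local version of (1.3) with linear $\varphi$, and it gives the rate $O(\delta)$. For concave $\varphi$ the same proof gives $O(\varphi(\delta))$.

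The purpose of (1.2) is to save work: one minimization replaces the search for a regularization parameter. But this minimization is global and nonconvex, as it is for the standard Tikhonov functional. So it remains open whether an efficient method can reach the rates promised by (1.3).

Globally convergent methods are known under additional assumptions. The TIGRA method [19] and its extension to Banach spaces [22] require $\xi=F'(x^\dagger)^*w$ with $\|w\|$ small. Kokurin [15] builds two-stage methods on source representations and local convexity. In [1] a finite search for a starting point is combined with Lipschitz stability. More recent work concerns convex relaxations [13] and polynomial time estimators based on generalized stability estimates [21]. Hardness results for inverting functions of finitely many real variables can be found in [14]. To our knowledge, neither a polynomial time method under (A10) without smallness nor a hardness result for a fixed integral equation under (1.3) has been published.

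We answer the question for the integral equations of [18, Section 3], assuming that $F$ can be evaluated efficiently and that a bound for $\|x^\dagger\|$ is known. The rate $O(\varphi(\delta))$ can be reached in time

$$\exp\big(C\sqrt{\varphi(\delta)/\delta}\,\big)\,\delta^{-C}.$$

This is polynomial under (A10), however large its constants are, and it remains so up to $\varphi(t)=t\log^2(1/t)$. For $\varphi(t)=t\log^\gamma(1/t)$, $\gamma>2$, and for $\varphi(t)=t^\kappa$, polynomial time still yields the much slower rates

$$\exp\big(-\log^{2/\gamma}(1/\delta)\big)\qquad\text{and}\qquad \log^{-2\kappa/(1-\kappa)}(1/\delta), \tag{1.4}$$

respectively.

Our main result, Theorem 4.1, shows that this loss cannot be avoided for $X=W_0^{1,2}$. Under the randomized exponential time hypothesis, the exponents in (1.4) are optimal for all $\gamma>2$ and for all $\kappa$ close to 1. The loss of every Hölder rate for $\varphi(t)=t^\kappa$ already follows from NP $\ne$ RP. These bounds hold for fixed operators that are completely known to the algorithm. They apply to all algorithms, whether or not they minimize a functional.

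In the next section we present the method. In Section 3 we apply it to integral equations, and in Section 4 we prove the lower bounds.

**2. Global minimization by convex subproblems.** We use the following conditions.

(B1) $\mathcal D$ is the closed unit ball of $X$, and $R$ is convex with $0\le R\le1$ on $\mathcal D$.

(B2) There are a norm $\|\cdot\|_0\le\|\cdot\|$ on $X$, bounded linear operators $F'(z)$ and a constant $L\ge1$ such that
$$\|F(x)-F(z)-F'(z)(x-z)\|\le L\|x-z\|_0^2\qquad\text{if }\|x\|_0,\|z\|_0\le3.$$

(B3) For every $\varepsilon\in(0,1]$ there is a finite set $Z_\varepsilon\subset\{z\in X:\|z\|_0\le2\}$ such that every $x\in\mathcal D$ has $\|\cdot\|_0$-distance at most $\varepsilon$ from $Z_\varepsilon$.

(B4) $x^\dagger\in\mathcal D$ solves (1.1), $\xi\in\partial R(x^\dagger)$, and $D_\xi(x,x^\dagger)\ge c_R\|x-x^\dagger\|^2$ on $\mathcal D$ with $c_R\in(0,1]$.

(B5) Inequality (1.3) holds on $\mathcal D$ with $\mu\in(0,1]$. The function $\varphi$ is nondecreasing, $\varphi(0)=0$, and $\lambda(t):=\varphi(t)/t\ge1$ is nonincreasing.

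*Remark 2.1.* Assumption (A10) of [18] states (1.3) with $\mu=1-c_1$ and $\varphi(t)=c_2t$, but only where $R(x)\le R(x^\dagger)+\rho$ and $\|F(x)-y\|\le\rho$. On $\mathcal D$ we have $D_\xi\le D_0:=1+2\|\xi\|$. Hence (A10) implies (B5) with $\mu=\min\{1-c_1,\rho/D_0\}$ and the constant function $\lambda=\max\{1,c_2,(D_0+1)/\rho\}$.

To allow for discretization, let $\mathcal D_\delta\subset\mathcal D$ be a convex set containing some $\bar x$ with

$$R(\bar x)\le R(x^\dagger),\qquad\|F(\bar x)-y\|\le\delta. \tag{2.1}$$

The choice $\mathcal D_\delta=\mathcal D$ is admissible. We write $u_+=\max\{u,0\}$.

Let $0<\delta\le1$, $x_0=0$ and $K=\lceil\log_4(1/\delta)\rceil$. For $i=0,\dots,K$ and $z\in x_i+2^{-i}Z_\varepsilon$, consider the convex functionals

$$f_{i,z}(x)=\Big(\|F(z)+F'(z)(x-z)-y^\delta\|+L\|x-z\|_0^2-2\delta-2L\varepsilon^24^{-i}\Big)_++\delta R(x).$$

Let $x_{i+1}$ minimize $\min_zf_{i,z}$ over $\mathcal D_\delta$ up to $\delta^2$. Finally, let $\hat x$ minimize

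$$f(x)=\big(\|F(x)-y^\delta\|-11\delta\big)_++\delta R(x) \tag{2.2}$$

over $x_1,\dots,x_{K+1}$ up to $\delta^2$. In total, $(K+1)\,\#Z_\varepsilon$ convex problems are solved. Convex models on a refined cover are the usual tool of branch and bound methods [11]. Here (1.3) allows us to keep only one branch.

**Theorem 2.2.** *Let (B1)–(B5) and (2.1) hold, and assume that*

$$\varepsilon^2\le\frac{\mu c_R}{32L\lambda(\delta)}. \tag{2.3}$$

*Then $\|F(\hat x)-y\|\le15\delta$ and $\mu D_\xi(\hat x,x^\dagger)\le17\varphi(\delta)$.*

*Proof.* Put $\mu_0=\mu c_R$. Suppose that

$$\|x_i-\bar x\|\le2^{-i}, \tag{2.4}$$

which is true for $i=0$. By (B3), one of the points $z$ satisfies $\|\bar x-z\|_0\le\varepsilon2^{-i}$. For this point, (B2) and (2.1) give $f_{i,z}(\bar x)=\delta R(\bar x)$. Hence $f_{i,z'}(x_{i+1})\le\delta R(x^\dagger)+\delta^2\le2\delta$ for some $z'$. Using (B2) again, we get

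$$R(x_{i+1})\le R(x^\dagger)+\delta,\qquad\|F(x_{i+1})-y^\delta\|\le4\delta+2L\varepsilon^24^{-i}. \tag{2.5}$$

Since $\varphi(t)\le\lambda(\delta)\max\{t,\delta\}$, conditions (B4), (B5) and (2.3) imply

$$\mu_0\|x_{i+1}-x^\dagger\|^2\le6\varphi(\delta)+\mu_04^{-i}/16,\qquad\mu_0\|\bar x-x^\dagger\|^2\le\varphi(\delta).$$

Thus $\|x_{i+1}-\bar x\|^2\le14\varphi(\delta)/\mu_0+4^{-i}/8$. So (2.4) carries over to $i+1$ whenever $4^{-i}\ge112\varphi(\delta)/\mu_0$.

Let $i$ be the first index with $4^{-i}<112\varphi(\delta)/\mu_0$. Then $i\le K$, (2.5) holds, and $2L\varepsilon^24^{-i}\le7\delta$. Therefore $f(x_{i+1})\le\delta R(x^\dagger)+\delta^2$ and

$$f(\hat x)\le\delta R(x^\dagger)+2\delta^2\le 3\delta.$$

This gives $R(\hat x)\le R(x^\dagger)+2\delta$ and $\|F(\hat x)-y\|\le15\delta$. Now apply (B5). $\square$

If $\varphi(\delta)\le1$, then (B5) also gives $f\ge\delta R(x^\dagger)-12\delta\varphi(\delta)$ on $\mathcal D$. So $\hat x$ is a global minimizer of (2.2) up to $14\delta\varphi(\delta)$. The functional (2.2) is a one-sided version of (1.2) with $p=1$, $\beta=\delta$ and an enlarged noise level. Under (A10), the tolerance is the $O(\beta\delta)$ required in [18, Theorem 2.5].

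**3. Application to nonlinear integral equations.** Let $X=W_0^{1,q}[0,1]$ with $\|x\|=\|x'\|_{L^q}$, let $Y=L^r[0,1]$, and let $R(x)=\|x\|^q/q$, where $1<q\le2$ and $1<r<\infty$. From now on all exponents are rational. We consider

$$F(x)(t)=\int_0^1k(s,t,x(s))\,ds, \tag{3.1}$$

where $k$ is measurable and differentiable in its third variable, and

$$|D_3k(s,t,u_1)-D_3k(s,t,u_2)|\le\bar g(s,t)|u_1-u_2|\qquad\text{for }|u_1|,|u_2|\le3.$$

The functions $\bar g$, $k(\cdot,\cdot,0)$ and $D_3k(\cdot,\cdot,0)$ are assumed to lie in $L^r([0,1]^2)$, and we assume $\|x^\dagger\|\le1$. Another known bound, or a penalty centered at $x_*\ne0$, is reduced to this case by an affine substitution in the kernel.

An *algorithm* receives $\delta$ and a step function $y^\delta$ and returns a piecewise linear function $\hat x\in X$, all described by rational numbers. It may be randomized. *Polynomial time* means a number of bit operations polynomial in $1/\delta$ and the input length. The algorithm *attains the rate $\psi$ at $x^\dagger$* if there is a constant $C$, which may depend on $x^\dagger$, such that

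$$D_\xi(\hat x,x^\dagger)\le C\psi(\delta)$$

with probability at least $2/3$, for all small $\delta$ and all inputs with $\|y^\delta-F(x^\dagger)\|\le\delta$.

We call $F$ *computable* if the following holds for rational piecewise linear $z,h$ bounded by 3. Step functions within $\eta$ of $F(z)$ and $F'(z)h$ can be found in time polynomial in $1/\eta$ and the input length. By quadrature, this is the case if $k$ and $D_3k$ are Hölder continuous and can be evaluated in polynomial time.

We need an effective version of the entropy bound of Birman and Solomyak [3]. The proof uses their adaptive partition.

**Lemma 3.1.** *Condition (B3) holds for the maximum norm with a set $Z_\varepsilon$ of piecewise linear functions that can be listed in time $\exp(C/\varepsilon)$, where $C$ depends only on $q$.*

*Proof.* We may assume that $h=\varepsilon/2$ is a power of two. Let $\|x\|\le1$. Starting from $[0,1]$, bisect an interval $I$ whenever $\int_I|x'|>h$. If such an interval has length $2^{-l}$, Hölder's inequality gives $\int_I|x'|^q>h^q2^{l(q-1)}$. So the number of bisections is at most

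$$\sum_{l\ge0}\min\{2^l,h^{-q}2^{-l(q-1)}\}\le C/\varepsilon.$$

Round the values of $x$ at the nodes to the nearest multiples of $h$ and interpolate linearly. The error is at most $3h/2$, and neighboring values differ by at most $2h$. There are $\exp(O(1/\varepsilon))$ binary trees of this size, and five choices for each increment. We list all resulting functions that vanish at 0 and 1 and are bounded by 2. $\square$

**Theorem 3.2.** *Let $F$ in (3.1) be computable, let (B5) hold, and let $\delta$ be sufficiently small. For $\varepsilon$ satisfying (2.3) with $c_R=(q-1)/4$, an element $\hat x$ with the properties in Theorem 2.2 can be computed deterministically in time $\exp(C/\varepsilon)$ times a polynomial in $1/\delta$ and the input length.*

*Proof.* Condition (B1) is clear. Taylor's formula gives (B2) for the maximum norm and any $L\ge\max\{1,\|\bar g\|_{L^r}/2\}$. Taylor's formula and Hölder's inequality give (B4), since on $\mathcal D$

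$$D_\xi(x,x^\dagger)\ge\frac{q-1}2\int_0^1\big(|x'|+|(x^\dagger)'|\big)^{q-2}|x'-(x^\dagger)'|^2\ge\frac{q-1}4\|x-x^\dagger\|^2.$$

Let $\mathcal D_\delta$ consist of the elements of $\mathcal D$ that are piecewise linear on the uniform grid with $\lceil\delta^{-2q/(q-1)}\rceil$ intervals. The interpolant $\bar x$ of $x^\dagger$ satisfies $R(\bar x)\le R(x^\dagger)$ by Jensen's inequality, and $\|\bar x-x^\dagger\|_\infty\le\delta^2$. As $F$ is Lipschitz continuous on $\mathcal D$ in the maximum norm, (2.1) holds for small $\delta$.

In $f_{i,z}$, replace $F(z)$, $F'(z)z$ and the images under $F'(z)$ of the hat functions by step functions. An accuracy that is a fixed power of $\delta$ changes $f_{i,z}$ by at most $\delta^2/8$ on $\mathcal D_\delta$. We obtain an explicit convex function on an explicit convex body. The dimension, the Lipschitz constant, the outer radius and the reciprocal inner radius are polynomial in $1/\delta$. The ellipsoid method [9, Chapter 4] minimizes this function up to $\delta^2/8$ in polynomial time. After shrinking the result slightly, we round its nodal values to $O(\log(1/\delta))$ bits, staying in $\mathcal D_\delta$ and losing at most $\delta^2/8$. The assertion follows from Lemma 3.1 and Theorem 2.2. $\square$

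For $0<\kappa<1$ and $\gamma\ge1$ we put

$$\varphi^H_\kappa(t)=\max\{t,t^\kappa\},\qquad\varphi^L_\gamma(t)=t\big(\gamma+(\log(1/t))_+\big)^\gamma.$$

Both functions have the monotonicity properties in (B5).

**Corollary 3.3.** *Let $F$ in (3.1) be computable, and fix $\mu$ and $\varphi$. A polynomial time algorithm attains the following rate at every $x^\dagger\in\mathcal D$ satisfying (B5):*

(a) *$\varphi(\delta)$, if $\varphi(t)=O(t\log^2(1/t))$ as $t\to0$;*

(b) *$\exp(-\log^{2/\gamma}(1/\delta))$, if $\varphi=O(\varphi^L_\gamma)$ and $\gamma>2$;*

(c) *$\log^{-2\kappa/(1-\kappa)}(1/\delta)$, if $\varphi=O(\varphi^H_\kappa)$.*

*If $\varphi(t)=o(t\log^2(1/t))$, the algorithm in (a) needs no knowledge of $\mu$ or $\varphi$.*

*Proof.* In (a) take $\varepsilon\sim c/\log(1/\delta)$ with $c$ small. For the last assertion $c=1$ will do. In (b) and (c) use the same choice, but replace the noise level by a larger number $\bar\delta$ of order $\exp(-2\log^{2/\gamma}(1/\delta))$ or $\log^{-2/(1-\kappa)}(1/\delta)$, respectively. Then $\lambda(\bar\delta)=O(\log^2(1/\delta))$, and the error is $O(\varphi(\bar\delta))$. $\square$

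In particular, the rate $O(\delta)$ under (A10) is attained in polynomial time, with all parameters chosen a priori and independently of the source condition. If the constants in (B5) are known, a fixed $\varepsilon$ suffices, and only $O(\log(1/\delta))$ convex problems are solved.

**4. Lower bounds.** Let $q=2$, so that $D_\xi(x,x^\dagger)=\|x-x^\dagger\|^2/2$.

A lower bound needs some complexity hypothesis. Indeed, if P = NP, then (2.2) could be minimized over the rounded elements of $\mathcal D_\delta$ in polynomial time. We use two standard hypotheses on deciding whether a 3-CNF formula with $m$ clauses is satisfiable. The first is NP $\ne$ RP. The second is the randomized form of the exponential time hypothesis [12], abbreviated rETH: for some $c>0$, no randomized algorithm with error probability at most $1/3$ decides this in time $O(2^{cm})$.

**Theorem 4.1.** *Let $q=2$ and $1<r<\infty$. For each of the functions $g(u)=u^2$ and $g(u)=u_+^2$ there is a computable injective operator (3.1) with kernel*

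$$k(s,t,u)=k_1(s,t)\,u+k_2(s,t)\,g(u),\qquad k_1,k_2\text{ bounded},$$

*that has the following property in each of the cases below. For every polynomial time algorithm there is an $x^\dagger\in\mathcal D$ which satisfies (1.3) on $X$ with $\mu=1/2$, and at which the algorithm does not attain the rate $\psi$.*

(a) *NP $\ne$ RP, $g$ is either function, $\varphi=\varphi^H_\kappa$ with $0<\kappa<1$, and $\psi(\delta)=\delta^\theta$ with $\theta>0$.*

(b) *rETH holds, $g(u)=u_+^2$, $\varphi=\varphi^L_\gamma$ with $\gamma>2$, and $\psi(\delta)=\exp(-\log^\theta(1/\delta))$ with $\theta>2/\gamma$.*

(c) *rETH holds, $g(u)=u_+^2$, $\varphi=\varphi^H_\kappa$ with $\kappa_0\le\kappa<1$, and $\psi(\delta)=\log^{-\theta}(1/\delta)$ with $\theta>2\kappa/(1-\kappa)$. Here $\kappa_0<1$ is an absolute constant.*

The proof has to put the formula into the data alone, since the operator is fixed. It also has to produce solutions that satisfy (1.3) with a nearly optimal index function. For this we need three lemmas.

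Throughout, $\nu=2^j$ and $N=(2j+1)\nu$, and we call $j$ the *level*. The symbols $C$ and $O(1)$ stand for absolute constants, and $|\cdot|$ is the Euclidean norm. Truth values are $\pm1$, with $1$ meaning true.

The first lemma fixes the pattern of the clauses in advance. Routing is a standard device for this purpose; see [7] for related results.

**Lemma 4.2.** *There are $c_0>0$ and sets $\mathcal C_j$ of clauses with at most three literals in variables $\sigma_1,\dots,\sigma_N$, computable in time $\nu^{O(1)}$, with the following properties. Each variable occurs in at most 30 clauses, and $\mathcal C_j$ contains all clauses $\neg\sigma_i$. From a 3-CNF formula $\Phi$ with $m$ clauses one can compute in polynomial time a level with $\nu=O(m\log^{O(1)}m)$ and a set $\Psi\subset\mathcal C_j$ without unit clauses. If $\Phi$ is satisfiable, so is $\Psi$. Otherwise every assignment violates at least $c_0\nu$ clauses of $\Psi$.*

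*Proof.* We use two known results. The first is the PCP theorem of quasi-linear size [2, 5], as stated in [6, Theorem 6]. There are constants $c_1,c_2>0$ and a polynomial time map from $\Phi$ to a 3-CNF formula $\Phi'$ with $m'=O(m\log^{O(1)}m)$ clauses, each variable occurring in at most $c_2$ of them. If $\Phi$ is satisfiable, so is $\Phi'$. Otherwise every assignment violates at least $c_1m'$ clauses.

The second concerns the Beneš network [16, Section 3.2]. This graph has degree at most four and $2j+1$ layers of $\nu$ nodes. For every permutation $\pi$ one can find in polynomial time node-disjoint paths from each input $i$ to the output $\pi(i)$.

We take the nodes as variables. Let $\mathcal C_j$ consist of all 2-clauses on the edges and on the pairs (input $i$, output $i$), all 3-clauses on the input triples $(3l-2,3l-1,3l)$, and the clauses $\neg\sigma_i$.

By repeating literals, let every clause of $\Phi'$ have exactly three. Choose $j$ minimal with $\nu\ge3m'$, and identify the literal occurrences, in order, with the first $3m'$ inputs. Let $\pi$ permute the occurrences of each variable cyclically and fix the other inputs. The set $\Psi$ consists of the clauses of $\Phi'$, placed on their triples, and of the clauses expressing equality along the paths and between input $i$ and output $i$.

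A satisfying assignment of $\Phi'$ extends to one of $\Psi$. Conversely, let an assignment violate $V$ clauses of $\Psi$. Give each variable of $\Phi'$ the value at its first occurrence. A violated equality affects at most one variable of $\Phi'$, so at most $c_2V$ clauses of $\Phi'$ are violated. Since $m'>\nu/6$, any rational $c_0\in(0,c_1/(6c_2)]$ will do. $\square$

Next we pass to finite-dimensional equations. Given an integer matrix $B$ with $n$ columns and vectors $c_1,\dots,c_n\in\mathbb Q^d$, put

$$\Gamma(u)=\sum_{i=1}^nc_i\,g(u_i).$$

Let $T=\frac12\mathbb Z\cap[-8,8]$. We call $u^\dagger\in T^n$ *$\Theta$-rigid* if

$$|u^\dagger\cdot w|\le\Theta\,|\Gamma(u^\dagger+w)-\Gamma(u^\dagger)|+\nu^a\big(|u^\dagger|+|w|\big)|Bw|\qquad\text{for all }w\in\mathbb R^n. \tag{4.1}$$

Here $a$ is a sufficiently large absolute integer, fixed by the next lemma.

**Lemma 4.3.** *For each $g$ and each large $j$ there are $n,d,B,c_i$, computable in time $\nu^{O(1)}$, with $N\le n\le Cj^2\nu$ and $|c_i|\le C$. The matrix $B$ has at most $n$ rows and entries of size $\nu^{O(1)}$, and the following holds.*

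*Given $\Psi$ as in Lemma 4.2 and a power of two $Q\in[4,\nu^2]$, a randomized procedure computes a list of pairs in time $\nu^{O(1)}$. If $\Psi$ is satisfiable, then with probability at least $e^{-4N/Q}$ the list contains $(Bu^\dagger,\Gamma(u^\dagger))$ for a $\Theta$-rigid vector $u^\dagger$ whose first $N$ entries form an assignment violating at most $c_0\nu/2$ clauses of $\Psi$. Here*

$$d=2,\ \ \Theta=Cj^2Q\le\nu^a\quad\text{if }g(u)=u_+^2,\qquad d=n,\ \ \Theta=\nu^a\quad\text{if }g(u)=u^2.$$

*Proof. Step 1: an isolated minimum.* Let $\omega$ be the largest power of two with $\omega QN\le c_0\nu/2$. Then $\omega Q<1$ and $1/\omega\le CjQ\le\nu^3$. Draw $\tau$ uniformly from $\{0,\dots,Q-1\}^N$. Give weight 1 to the clauses of $\Psi$, weight $\omega\tau_i$ to $\neg\sigma_i$, and weight 0 to the rest of $\mathcal C_j$. Let $V_\tau(\sigma)$ be the total weight violated by $\sigma$. We claim that, with probability at least $e^{-4N/Q}$, there is a $\sigma^\dagger$ with

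$$V_\tau(\sigma)\ge V_\tau(\sigma^\dagger)+\frac\omega4|\sigma-\sigma^\dagger|^2\qquad\text{for all }\sigma\in\{\pm1\}^N. \tag{4.2}$$

This is a quantitative form of the isolation lemma [17], and we adapt the injection argument of [20]. For each $\tau\in\{1,\dots,Q-2\}^N$ choose a minimizer $\sigma^\dagger$ of $V_\tau$. Then $\tau'=\tau-\sigma^\dagger$ satisfies (4.2). In particular, $\tau'$ determines $\sigma^\dagger$ and hence $\tau$. So the probability is at least $(1-2/Q)^N\ge e^{-4N/Q}$.

Assume from now on that (4.2) holds and that $\Psi$ is satisfiable. Then $V_\tau(\sigma^\dagger)\le\omega QN\le c_0\nu/2$.

*Step 2: extension to real vectors.* Put

$$\begin{aligned}W(u)&=\tfrac12-u_+^2-(-u)_+^2+2(u-\tfrac12)_+^2+2(-u-\tfrac12)_+^2,\\ S(u)&=1-2(u-\tfrac12)_+^2+4(u-1)_+^2-2(u-\tfrac32)_+^2.\end{aligned}$$

Then $W(\pm1)=0$ and $W(u)\ge(|u|-1)^2/2$. Moreover, $S=1$ on $(-\infty,1/2]$, $S=0$ on $[3/2,\infty)$, and $|S''|\le4$.

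For a clause $c$ let $A_c(z)=\sum(1\pm z_i)$, summed over its literals with their signs. At a sign vector this is twice the number of true literals. Each weight is a sum of distinct numbers $2^{-l}$, $0\le l\le3j$. Let $o_{c,l}=0$ if $2^{-l}$ occurs in the weight of $c$, and $o_{c,l}=2$ otherwise. Define

$$E(z)=722\sum_{i=1}^NW(z_i)+\sum_{c\in\mathcal C_j}\sum_{l=0}^{3j}2^{-l}S\big(A_c(z)+o_{c,l}\big),\qquad z\in\mathbb R^N.$$

Then $E=V_\tau$ on sign vectors. Let $\sigma$ be a sign vector nearest to $z$. Since $S'$ vanishes at the even integers, passing from $\sigma$ to $z$ changes each value of $S$ by at most $6\sum_{i\in c}(z_i-\sigma_i)^2$. So the double sum changes by at most $360|z-\sigma|^2$. Hence $E(z)\ge V_\tau(\sigma)+|z-\sigma|^2$, and (4.2) gives

$$E(z)-E(\sigma^\dagger)\ge\frac\omega8|z-\sigma^\dagger|^2. \tag{4.3}$$

*Step 3: the case $g(u)=u_+^2$.* List the arguments of all positive parts in $E$, type by type and beginning with $z_1,\dots,z_N$. Then append their negatives. This gives a vector $Mz+u^0\in\mathbb R^n$ with $n\le Cj^2\nu$. Only $u^0$ depends on $\Psi$ and $\tau$. The matrix $M$ has entries $0,\pm1$, with at most three nonzero entries per row and $Cj$ per column. Thus $\|M\|^2\le Cj$.

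Let the first component of $c_i$ be the coefficient of the $i$th term in $E$, taken to be zero for the appended entries. Let the second component be 2. Then

$$\Gamma(Mz+u^0)=\big(E(z)-\mathrm{const},\ |Mz+u^0|^2\big).$$

Put $Bu=u-M(u_1,\dots,u_N)^\top$ and $u^\dagger=M\sigma^\dagger+u^0\in T^n$. Then $Bu^\dagger=u^0$ is known. The vector $\Gamma(u^\dagger)$ lies in $2^{-3j-2}\mathbb Z^2$ and has norm at most $Cn$, so we can list all its possible values.

Let $w$ be in the range of $M$. Then $2u^\dagger\cdot w=\Gamma_2(u^\dagger+w)-\Gamma_2(u^\dagger)-|w|^2$, and (4.3) gives

$$|w|^2\le Cj\omega^{-1}\big(\Gamma_1(u^\dagger+w)-\Gamma_1(u^\dagger)\big).$$

This proves (4.1) for such $w$ with $\Theta=Cj^2Q$. For general $w$ we apply it to $w-Bw$, which lies in the range of $M$. We then use $|Bw|\le Cj|w|$ and $|\Gamma(u)-\Gamma(\tilde u)|\le C(|u|+|\tilde u|)|u-\tilde u|$.

*Step 4: the case $g(u)=u^2$.* Keep the objects of Step 3. Encode $u\in T^n$ by $\chi\in\{\pm1\}^{n\times T}$, where $\chi_{i,v}=1$ exactly if $u_i=v$. We place the entries $\chi_{i,1}$, $i\le N$, first. For the code $\chi^\dagger$ of $u^\dagger$ they equal $\sigma^\dagger$.

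The requirement that exactly one $\chi_{i,v}$ equals 1 for each $i$ is a system of linear equations in $\chi$. So are the conditions $Bu=u^0$ and $\Gamma_1(u)=\Gamma_1(u^\dagger)$. After clearing denominators, the whole system reads $\tilde B\chi=\tilde B\chi^\dagger$. The integer matrix $\tilde B$ depends only on $j$ and has entries of size $\nu^{O(1)}$. The possible right-hand sides can be listed as before. By (4.3), $\chi^\dagger$ is the only sign vector solving this system.

Put $\tilde\Gamma(\chi)=(\chi_{i,v}^2)_{i,v}$, so that $\tilde\Gamma(\chi^\dagger)=(1,\dots,1)$. Let $\chi=\chi^\dagger+w$ be a real vector, and let $\bar\chi$ be a nearest sign vector. Then

$$|\chi-\bar\chi|\le|\tilde\Gamma(\chi)-\tilde\Gamma(\chi^\dagger)|,\qquad|\bar\chi-\chi^\dagger|\le2|\chi^\dagger|\,|\tilde B(\bar\chi-\chi^\dagger)|,$$

the second inequality by uniqueness and integrality. Hence

$$|w|\le\nu^{O(1)}\big(|\tilde\Gamma(\chi)-\tilde\Gamma(\chi^\dagger)|+|\tilde Bw|\big).$$

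For large $a$ this gives (4.1) for $\chi^\dagger,\tilde B,\tilde\Gamma$. $\square$

We now define the operator. Let $I_j=(1/(j+1),1/j)$, and let $j_0\ge2$ be a large constant. For $j\ge j_0$, divide $I_j$ into $n$ cells $J_1,\dots,J_n$ of equal length $\ell$. Then $\nu\le1/\ell\le Cj^4\nu$.

Let $b\ge0$ be the $C^1$ function on $[0,1]$ with $b(0)=b'(0)=0$ and $b''=1,-1,1$ on $(0,\frac14),(\frac14,\frac34),(\frac34,1)$. Let $b_i$ be its copy on $J_i$ under an affine change of variable, extended by zero. The $b_i$ are orthogonal in $X$. We have $\|b_i\|^2=P:=a_1/\ell$ and $\int b_i^2=a_2\ell$ with constants $a_1,a_2>0$. Put

$$u_i(x)=\frac1P\langle b_i,x\rangle=-\frac1P\int b_i''x,\qquad v(x)=x-\sum_iu_i(x)b_i\quad\text{on }I_j,$$

$$G(x)=\sum_ic_i\int_{J_i}g(x(s))\,ds\in\mathbb R^d.$$

We also use the linear functionals

$$(Bu(x))_i,\qquad\int b_i\,v(x),\qquad\int_Jv(x), \tag{4.4}$$

where $J$ runs through a partition of $I_j$ into $\nu^{a+2}$ equal intervals. Each of them is an integral of $x$ against a piecewise polynomial density on $I_j$ of size $\nu^{O(1)}$.

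Divide the left half of $I_j$ into $d$ equal parts, and let $F(x)$ take the components of $G(x)$ as its values there. Divide the right half into equal parts, one for each functional (4.4). There $F(x)$ equals that functional, divided by a fixed power of $\nu$ that makes all densities at most $1/\nu$ in absolute value. On $I_j$, $2\le j<j_0$, let $F(x)=0$. Finally, put

$$F(x)(t)=\int_0^{2t-1}w_0(s)x(s)\,ds\quad\text{for }t\in I_1,\qquad w_0=2^{-4^j}\text{ on }I_j,\ j\ge1. \tag{4.5}$$

The kernel has the form stated in Theorem 4.1, and (4.5) makes $F$ injective.

The operator is also computable. On uniformly bounded functions, the linear components of level $j$ are $O(1/\nu)$. For $g(u)=u^2$ this is true of all components. For accuracy $\eta$ these components are therefore needed only if $\nu\le C/\eta$. For $g(u)=u_+^2$, the vector $G$ is $O(j^{-2})$. Its weight is a step function with $O(j)$ steps, computable in time $j^{O(1)}$, because the terms of $E$ were listed type by type. The weight in (4.5) can be truncated, and the same arguments apply to $F'$.

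A *block* of level $j$ is a function $x_j=\varepsilon_j\sum_iu_i^\dagger b_i$, where $\varepsilon_j>0$, $u^\dagger$ is $\Theta_j$-rigid and $1\le\Theta_j\le\nu^a$. Since $v(x_j)=0$, the restriction of $F(x_j)$ to $(0,1/2)$ is a step function determined by

$$\varepsilon_jBu^\dagger\qquad\text{and}\qquad G(x_j)=a_2\ell\,\varepsilon_j^2\,\Gamma(u^\dagger). \tag{4.6}$$

If $\|x_j\|\le1$, the rest of $F(x_j)$ has norm at most $2^{-\nu^2}$.

**Lemma 4.4.** *There is an absolute constant $a_0\ge1$ with the following property. Let $x^\dagger$ be a finite or infinite sum of blocks $x_j$ of distinct levels with $\|x_j\|\le\nu^{-a_0}$, and let $y=F(x^\dagger)$. Then $x^\dagger\in\mathcal D$ and, for all $x\in X$,*

$$\tfrac12D_\xi(x,x^\dagger)\le R(x)-R(x^\dagger)+\sum_j\min\big\{\Lambda_j\|F(x)-y\|,\ \|x_j\|^2\big\},\qquad\Lambda_j:=Cj^{10}d\,\Theta_j\nu^2.$$

*Proof.* Clearly $\|x^\dagger\|\le1$. Put $h=x-x^\dagger$ and $\Delta=\|F(x)-y\|$. Fix a level occurring in the sum, and put $e=\|x_j\|$ and $H=\|h'\|_{L^2(I_j)}$. Since $R(x)-R(x^\dagger)=\langle x^\dagger,h\rangle+\|h\|^2/2$, it suffices to prove

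$$|\langle x_j,h\rangle|\le H^2/4+\min\{\Lambda_j\Delta,e^2\}. \tag{4.7}$$

The left side is at most $eH\le H^2/4+e^2$. This proves (4.7) if $H\ge4e$ or $\Delta\ge e$. So let $H<4e$ and $\Delta<e$.

Put $\bar u=\varepsilon_ju^\dagger$, $w=u(h)$ and $v=v(x)=v(h)$. By orthogonality, $|\bar u|+|w|\le Ce$ and $\|v'\|_{L^2(I_j)}\le H$. Since $\|F(x)-y\|_{L^1}\le\Delta$, we have $|G(x)-G(x^\dagger)|\le Cdj^2\Delta$. For the same reason, each functional (4.4) is at most $\nu^{O(1)}\Delta$ at $h$ in absolute value. Poincaré's inequality on the intervals $J$ gives

$$\int_{I_j}v^2\le\nu^{O(1)}\Delta^2+\nu^{-2a-4}H^2.$$

On $J_i$ we have $x=u_ib_i+v$ with $u=\bar u+w$. As $b_i\ge0$, $g$ is positively homogeneous of degree two and $g'$ has Lipschitz constant 2,

$$|g(x)-g(u_i)b_i^2-g'(u_i)b_iv|\le v^2.$$

Integrating and summing with the weights $c_i$, we obtain

$$a_2\ell\,|\Gamma(\bar u+w)-\Gamma(\bar u)|\le Cdj^2\Delta+\nu^{O(1)}e\Delta+C\nu^{-2a-4}H^2.$$

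By homogeneity, (4.1) also holds for $\bar u$. Since $\langle x_j,h\rangle=P\,\bar u\cdot w$ and $P/\ell\le Cj^8\nu^2$, it follows that

$$|\langle x_j,h\rangle|\le Cj^{10}d\,\Theta_j\nu^2\Delta+\nu^{O(1)}e\Delta+Cj^8\nu^{-a-2}H^2.$$

The second term is at most $\Delta$ if $a_0$ is large. The third is at most $H^2/4$ if $j_0$ is large. This proves (4.7). $\square$

*Proof of Theorem 4.1. Step 1: parameters.* For every large level we choose powers of two $Q_j,\varepsilon_j,\delta_j$. Lemmas 4.3 and 4.4 then determine $\Theta_j$ and $\Lambda_j$. From now on, blocks are formed with these $\Theta_j$ and $\varepsilon_j$. Put

$$\rho_j^2=P\nu\varepsilon_j^2/j^2.$$

Through $\varepsilon_j$ we can prescribe $\rho_j$ up to a factor of two. Every block satisfies $\|x_j\|^2\le64P\varepsilon_j^2n\le e_j^2:=Cj^4\rho_j^2$. We require that $\delta_j\to0$ and that, for large $j$,

$$e_j\le\nu^{-a_0},\qquad\lambda(e_j^2/\Lambda_j)\ge j^2\Lambda_j,\qquad\delta_j\ge2^{-\nu},\qquad\psi(\delta_j)=o(\rho_j^2). \tag{4.8}$$

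For $\varphi^H_\kappa$, the second requirement reads $e_j^{-2(1-\kappa)}\ge j^2\Lambda_j^\kappa$.

In case (a) let $Q_j=\nu^2$, so that $\Lambda_j\le\nu^{O(1)}$. Then (4.8) holds for $\rho_j^2\sim\nu^{-s}$ and $\delta_j\sim\nu^{-(s+1)/\theta}$ if $s$ is large.

In cases (b) and (c) let $Q_j\sim\nu^\alpha$ and $\log(1/\delta_j)\sim\nu^{1-\alpha}$ with a small $\alpha>0$. Then $\Lambda_j\le\nu^{2+2\alpha}$ for large $j$. In (b) we may assume $\theta<1$, and we take

$$\log(1/\rho_j)\sim\nu^s,\qquad(2+2\alpha)/\gamma<s<(1-\alpha)\theta.$$

In (c) we put $\kappa_0=a_0/(a_0+1)$ and take

$$\rho_j^2\sim\nu^{-s},\qquad(2+2\alpha)\kappa/(1-\kappa)<s<(1-\alpha)\theta.$$

The assumptions on $\theta$ allow these choices for small $\alpha$, and (4.8) follows.

We use only levels that are large enough for (4.8). Put $t_j=e_j^2/\Lambda_j$. Using the monotonicity of $\lambda$ for $t\le t_j$ and that of $\varphi$ for $t\ge t_j$, we get $\min\{\Lambda_jt,e_j^2\}\le j^{-2}\varphi(t)$. By Lemma 4.4, every sum of blocks of distinct levels satisfies (1.3) with $\mu=1/2$.

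Assume now that a polynomial time algorithm attains the rate $\psi$ at all these sums. By stopping it when its time bound is exceeded, we may run it on any input.

*Step 2: a uniform error bound.* Let $\bar x$ be a finite sum of blocks, and let $x_j$ be a block of higher level. Let $y_j$ be the sum of the step function given by (4.6) and the computed approximation of $F(\bar x)$ with accuracy $\delta_j/3$. Since $F$ is additive on functions with disjoint supports,

$$\|y_j-F(\bar x+x_j)\|\le\delta_j/3+2^{-\nu^2}\le2\delta_j/3.$$

Call $x_j$ *bad for $\bar x$* if, on input $(\delta_j,y_j)$, the output has distance greater than $2\rho_j$ from $\bar x+x_j$ with probability greater than $1/3$.

Suppose that every finite sum has bad blocks of arbitrarily high level. Starting from zero, add bad blocks one after another. Since $e_j\to0$, we can let the levels grow so fast that, after each chosen level $j$, the remaining sum has norm at most $\rho_j$ and changes $F$ by at most $\delta_j/3$.

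Let $x^\dagger$ be the total sum. At each chosen level we have $\|y_j-F(x^\dagger)\|\le\delta_j$, and the Bregman error exceeds $\rho_j^2/2$ with probability greater than $1/3$. As $\psi(\delta_j)=o(\rho_j^2)$, this contradicts our assumption. Hence some finite sum $\bar x$ has no bad blocks of high level. It is described by finitely many rational numbers, and we fix it.

*Step 3: deciding satisfiability.* Given $\Phi$, compute $j$ and $\Psi$ by Lemma 4.2. The finitely many small levels are handled by exhaustive search. Generate the list of Lemma 4.3. For each pair in the list, form $y_j$ from (4.6) and $F(\bar x)$, and run the algorithm. Let $\hat x$ be its output. Accept if the signs of $u_1(\hat x),\dots,u_N(\hat x)$ violate fewer than $c_0\nu$ clauses of $\Psi$, where zero counts as positive.

An unsatisfiable formula is never accepted. Let $\Phi$ be satisfiable. With probability at least $\frac23e^{-4N/Q_j}$, the list contains the pair of a vector $u^\dagger$ as in Lemma 4.3, and the corresponding output satisfies $\|\hat x-\bar x-x_j\|\le2\rho_j$. Bessel's inequality then gives

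$$P\sum_{i=1}^N\big(u_i(\hat x)-\varepsilon_ju_i^\dagger\big)^2\le4\rho_j^2.$$

So at most $4\nu/j^2$ signs are wrong. Hence at most $c_0\nu/2+120\nu/j^2<c_0\nu$ clauses are violated, and we accept.

Repeating the procedure $O(e^{4N/Q_j})$ times decides satisfiability with one-sided error at most $1/3$ in time

$$m^{O(1)}+e^{4N/Q_j}(\nu/\delta_j)^{C'},$$

where $C'$ depends on the algorithm. In case (a) this is polynomial in $m$, so NP = RP. In cases (b) and (c) it is $m^{O(1)}+\exp(O(j\nu^{1-\alpha}))=2^{o(m)}$, which contradicts rETH. $\square$

Corollary 3.3(a) and Theorem 4.1(b) locate the threshold. For $q=2$ and under rETH, the rate $\delta\log^\gamma(1/\delta)$ can be guaranteed in polynomial time for all computable operators (3.1) if and only if $\gamma\le2$. Beyond this exponent, exact minimizers of (1.2) still converge almost linearly in the Bregman distance, while polynomial time guarantees no power of $\delta$.

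The kernels in Theorem 4.1 are constructed for the purpose, so particular equations from applications may be easier. The sharp exponents use $g(u)=u_+^2$, whose derivative is only Lipschitz continuous. We do not determine the threshold for polynomial kernels or for $q<2$, nor the optimal logarithmic exponent for $\kappa<\kappa_0$.

## REFERENCES

1. G.S. Alberti and M. Santacesaria, *Infinite-dimensional inverse problems with finite measurements*, Arch. Ration. Mech. Anal. **243** (2022), 1–31.
2. E. Ben-Sasson and M. Sudan, *Short PCPs with polylog query complexity*, SIAM J. Comput. **38** (2008), 551–607.
3. M.Sh. Birman and M.Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. **2** (1967), 295–317.
4. R.I. Boţ and B. Hofmann, *An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems*, J. Integral Equations Appl. **22** (2010), 369–392.
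5. I. Dinur, *The PCP theorem by gap amplification*, J. ACM **54** (2007), Article 12.
6. I. Dinur and P. Manurangsi, *ETH-hardness of approximating 2-CSPs and directed Steiner network*, arXiv:1805.03867, 2018.
7. U. Feige and S. Jozeph, *Universal factor graphs*, in Proc. ICALP 2012, Springer, Berlin, 2012.
8. J. Flemming, *There always is a variational source condition for nonlinear problems in Banach spaces*, arXiv:1709.05809, 2017.
9. M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.
10. B. Hofmann, B. Kaltenbacher, C. Pöschl and O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems **23** (2007), 987–1010.
11. R. Horst and H. Tuy, *Global optimization: Deterministic approaches*, 3rd ed., Springer, Berlin, 1996.
12. R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci. **62** (2001), 367–375.
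13. B. Kaltenbacher and P. Manns, *Locally-averaged McCormick relaxations for discretization-regularized inverse problems*, arXiv:2601.01995, 2026.
14. K.-I Ko, *Complexity theory of real functions*, Birkhäuser, Boston, 1991.
15. M.Yu. Kokurin, *The global search in the Tikhonov scheme*, Izv. Vyssh. Uchebn. Zaved. Mat. (2010), no. 12, 20–31.
16. F.T. Leighton, *Introduction to parallel algorithms and architectures: Arrays, trees, hypercubes*, Morgan Kaufmann, San Mateo, 1992.
17. K. Mulmuley, U.V. Vazirani and V.V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7** (1987), 105–113.
18. A. Neubauer, *Modified Tikhonov regularization for nonlinear ill-posed problems in Banach spaces*, J. Integral Equations Appl. **22** (2010), 341–351.
19. R. Ramlau, *TIGRA—an iterative algorithm for regularizing nonlinear ill-posed problems*, Inverse Problems **19** (2003), 433–465.
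20. N. Ta-Shma, *A simple proof of the isolation lemma*, Electron. Colloq. Comput. Complexity, Report TR15-080, 2015.
21. S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007, 2026.
22. W. Wang, S.W. Anzengruber, R. Ramlau and B. Han, *A global minimization algorithm for Tikhonov functionals with sparsity constraints*, arXiv:1401.0435, 2014.
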